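# Least Favourable Configurations for RMST-Based Simultaneous Equivalence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalence test at level $\alpha$ can be read off a confidence interval at level $1-2\alpha$. Munko et al. applied this rule to simultaneous intervals for contrasts of restricted mean survival times (RMSTs). We determine the resulting asymptotic family-wise error rate and the correct single-step critical value, assuming a common margin that is small relative to the time horizon. The rule exceeds its level whenever the tested family consists of two or more linearly independent contrasts, and its error rate can approach $2\alpha$. A groupwise bootstrap over the boundary configurations repairs it. Our main results concern all-pairs comparisons of $k\ge3$ groups. The least favourable configurations consist of clusters of equal RMSTs spaced one margin apart, and they never have just two clusters. For equal asymptotic variances and a fixed level $\alpha<1/2$, the number of clusters is $2\log^*k+O(1)$, where $\log^*$ is the iterated logarithm, provided that the horizon leaves room for them. In the same setting, a variational problem gives the asymptotics of the critical value, and no bounded number of clusters yields a valid calibration as $k\to\infty$.

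*Keywords:* Equivalence test; Family-wise error rate; Least favourable configuration; Multiple testing; Restricted mean survival time.

## 1 Introduction

The restricted mean survival time (RMST) is measured in units of time, which makes it convenient for specifying an equivalence margin. Munko, Ditzhaus, Dobler and Genuneit [1] constructed simultaneous bootstrap confidence intervals for RMST contrasts in factorial designs. They also proposed simultaneous non-inferiority and equivalence tests. Following the two one-sided tests procedure [2], these tests compare the margins with the simultaneous intervals at level $1-2\alpha$. We call this the *$1-2\alpha$ rule*. Its family-wise error rate (FWER) is not derived in [1]. We ask what this error rate is, and which RMSTs make false equivalence claims most likely.

Berger and Hsu [3] warned that $1-2\alpha$ confidence sets do not in general give level-$\alpha$ tests. For equivalence with a control, valid procedures were developed by Giani and Straßburger [4] and by Bofinger and Bofinger [5]. Giani and Finner [6] studied least favourable configurations for global equivalence tests. For separate decisions on all pairs of $k$ groups, Lauzon and Caffo [7] suggested a Bonferroni correction by $k-1$. Röhmel [8] showed that this is insufficient, and the factor was corrected to $\lfloor k^2/4\rfloor$ in [9]. This is the largest number of pairs that can differ by exactly one margin, and it is attained by two clusters of groups.

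To our knowledge, the configuration that maximizes the actual error probability for all pairs has not been identified. We show that it is never the two-cluster configuration when $k\ge3$ and three clusters fit below the horizon. For equal variances and a sufficiently small margin, it has three clusters if $k$ is fixed and $\alpha$ is small. If instead $\alpha$ is fixed and $k$ grows, it has $2\log^*k+O(1)$ clusters.

Section 2 derives the limiting FWER, gives a corrected bootstrap test and evaluates the $1-2\alpha$ rule. Section 3 contains the main results on all-pairs comparisons. Numerical values follow in Section 4 and a discussion in Section 5. The proofs are collected in the supplement.

## 2 Statistical Inference

### 2.1 Factorial Survival Setup

We use the model of [1]. There are $k$ independent samples with survival times $T_{ij}$ and independent censoring times $C_{ij}$. The sample sizes satisfy $n_i/n\to\kappa_i>0$, where $n=\sum_i n_i$. For a horizon $\tau$ with $P(\min\{T_{i1},C_{i1}\}\ge\tau)>0$ and $P(T_{i1}<\tau)>0$, the RMST of group $i$ is $\mu_i:=E\min\{T_{i1},\tau\}\in(0,\tau)$.

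Let $\hat{\boldsymbol\mu}$ be the vector of Kaplan–Meier estimates of the RMSTs, and let $\hat{\boldsymbol\Sigma}$ be the covariance estimator of [1]. It is shown there that
$$
\sqrt n(\hat{\boldsymbol\mu}-\boldsymbol\mu)\xrightarrow{d}\mathbf Z\sim\mathcal N_k(\mathbf 0,\boldsymbol\Sigma),\qquad \hat{\boldsymbol\Sigma}\xrightarrow{P}\boldsymbol\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2),\tag{1}
$$
with all $\sigma_i>0$. The same limits hold, conditionally on the data in probability, for $\sqrt n(\hat{\boldsymbol\mu}^*-\hat{\boldsymbol\mu})$ and $\hat{\boldsymbol\Sigma}^*$. Here the star denotes resampling with replacement within each group.

Fix $\alpha\in(0,1/2)$, a margin $\epsilon>0$ and nonzero contrast rows $\mathbf H_1,\dots,\mathbf H_L$. The *Dunnett-type* family compares groups $2,\dots,k$ with group 1, and the *Tukey-type* family compares all pairs. Put
$$
\widehat{\mathrm{se}}_\ell:=(\mathbf H_\ell\hat{\boldsymbol\Sigma}\mathbf H_\ell'/n)^{1/2},\qquad D_\ell:=\mathbf H_\ell\mathbf Z/(\mathbf H_\ell\boldsymbol\Sigma\mathbf H_\ell')^{1/2}.
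$$
Given critical values $\hat q_\ell$, the decisions are as follows.

- *Non-inferiority:* reject $\mathbf H_\ell\boldsymbol\mu\ge\epsilon$ if $\mathbf H_\ell\hat{\boldsymbol\mu}+\hat q_\ell\,\widehat{\mathrm{se}}_\ell<\epsilon$.
- *Equivalence:* reject $|\mathbf H_\ell\boldsymbol\mu|\ge\epsilon$ if $|\mathbf H_\ell\hat{\boldsymbol\mu}|+\hat q_\ell\,\widehat{\mathrm{se}}_\ell<\epsilon$.

### 2.2 The Limiting Error Rate and a Groupwise Bootstrap Test

Define the *boundary set* $\mathcal B(\boldsymbol\mu):=\{(\ell,e):e\,\mathbf H_\ell\boldsymbol\mu=\epsilon\}$, where $e\in\{-1,1\}$ for equivalence and $e=1$ for non-inferiority. We assume that it is nonempty for some $\boldsymbol\mu\in(0,\tau)^k$. Let
$$
R_q(\boldsymbol\mu):=P\big(-eD_\ell>q\text{ for some }(\ell,e)\in\mathcal B(\boldsymbol\mu)\big).
$$
For given $\boldsymbol\Sigma$, the *size* of $q$ is the maximum of $R_q(\boldsymbol\mu)$ over $(0,\tau)^k$, and a maximizer is called *least favourable*.

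Every $\boldsymbol\mu$ is compatible with every $\boldsymbol\Sigma$ up to an irrelevant common factor. Indeed, an uncensored survival time with one atom at $\tau$ and one below $\tau$ can have any mean in $(0,\tau)$ and any sufficiently small variance.

**Theorem 1.**

(i) *If $\hat q_\ell\xrightarrow{P}q$ for all $\ell$, then the FWER converges to $R_q(\boldsymbol\mu)$ as $n\to\infty$.*

(ii) *For each of the finitely many nonempty boundary sets $\mathcal B$, take the conditional $(1-\alpha)$-quantile of*
$$
\max_{(\ell,e)\in\mathcal B}\ \{-e\,\mathbf H_\ell(\hat{\boldsymbol\mu}^*-\hat{\boldsymbol\mu})/\widehat{\mathrm{se}}^*_\ell\}.
$$
*The largest of these quantiles converges in probability to the smallest number $q^\circ$ whose size is at most $\alpha$. The size of $q^\circ$ equals $\alpha$.*

Part (ii) yields an asymptotically valid multiple test. It is a single-step application of the partitioning principle [10].

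### 2.3 The $1-2\alpha$ Rule

By the proof of Theorem 6 in [1], the critical values of the $1-2\alpha$ rule converge to the $(1-2\alpha)$-quantile of $\max_\ell|D_\ell|$. The size of the rule is therefore at most $2\alpha$.

**Theorem 2.** *The size of the $1-2\alpha$ rule has the following properties.*

(i) *Suppose that $L\ge2$, that the rows are linearly independent, and that some $\boldsymbol\mu\in(0,\tau)^k$ satisfies $\mathbf H_\ell\boldsymbol\mu=\epsilon$ for all $\ell$. Then the size exceeds $\alpha$ for every $\boldsymbol\Sigma$, in both testing problems.*

(ii) *For Dunnett-type non-inferiority tests with $\epsilon<\tau$, its supremum over $k$ and $\boldsymbol\Sigma$ is $1-\sqrt{1-2\alpha}$.*

(iii) *For Dunnett-type equivalence tests with $2\epsilon<\tau$, its supremum over $\boldsymbol\Sigma$ is $2\alpha$ for every $k\ge3$. For equal variances, it tends to $2\alpha$ as $k\to\infty$.*

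(iv) *For Tukey-type equivalence tests with $2\epsilon<\tau$ and $k\ge3$, its supremum over $\boldsymbol\Sigma$ is at least $1-(1-2\alpha)^{(k-2)/(k-1)}>\alpha$.*

The vector required in (i) exists for every sufficiently small margin. Thus (i) covers, for example, the two main effects and the interaction in a 2-by-2 design.

## 3 All-Pairs Comparisons

From now on, we consider Tukey-type equivalence tests and write $s_{ii'}:=(\sigma_i^2+\sigma_{i'}^2)^{1/2}$.

### 3.1 Ladders

We call $\boldsymbol\mu$ a *ladder* if its distinct entries form an arithmetic progression with difference $\epsilon$. The groups then fall into clusters $A_1,\dots,A_m$ of equal RMST, listed in increasing order, and
$$
R_q(\boldsymbol\mu)=P\big(Z_i-Z_{i'}>q\,s_{ii'}\text{ for some }j<m,\ i\in A_j,\ i'\in A_{j+1}\big).\tag{2}
$$

**Theorem 3.** *Let $k\ge3$, $2\epsilon<\tau$ and $q>0$. For every $\boldsymbol\Sigma$, each least favourable configuration is a ladder with at least three clusters.*

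The limit in Theorem 1 ignores pairs whose difference is slightly larger than the margin. In the Gaussian model, such pairs cannot push the error rate above the maximum of (2).

**Theorem 4.** *Let $\mathbf Y\sim\mathcal N_k(\boldsymbol\mu,\boldsymbol\Sigma)$ with known diagonal $\boldsymbol\Sigma$, let $q>0$, and declare groups $i,i'$ equivalent if $|Y_i-Y_{i'}|+q s_{ii'}<\epsilon$. Suppose that the variances are equal or that $\epsilon\ge2q\max_i\sigma_i$. Then, for every $\boldsymbol\mu\in\mathbb R^k$, the FWER is at most the maximum of (2) over all ordered partitions of the groups. This bound is approached as $\epsilon\to\infty$.*

### 3.2 Equal Variances

For the rest of Section 3, we assume that the variances are equal and that $(k-1)\epsilon<\tau$, so that every ladder fits into $(0,\tau)$. We may take the $Z_i$ to be standard normal. Then (2) depends only on the cluster sizes $\mathbf k=(k_1,\dots,k_m)$, and we denote it by $R_q(\mathbf k)$. For two clusters we write $F(a,b):=R_q(a,b)$, which is a one-dimensional integral.

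**Proposition 1.**

(i) *With $S(\mathbf k):=\sum_{j<m}F(k_j,k_{j+1})$, we have $1-e^{-S(\mathbf k)}\le R_q(\mathbf k)\le S(\mathbf k)$.*

(ii) *Fix $k\ge3$ and put $p:=\lceil k/2\rceil$. For all sufficiently large $q$, the least favourable cluster sizes are $(\lfloor p/2\rfloor,\,k-p,\,\lceil p/2\rceil)$, up to reversal.*

By (i), the solution $q$ of $\max_{\mathbf k}S(\mathbf k)=\alpha$ has size between $1-e^{-\alpha}$ and $\alpha$. Once $F$ is tabulated, this maximum takes $O(k^3)$ operations, by dynamic programming over the number of groups used and the size of the last cluster.

### 3.3 Many Groups

We now fix the level and let $k$ grow. The limit $n\to\infty$ has already been taken. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi:=1-\Phi$. Define
$$
\psi(t):=-\log\int_0^\infty e^{-x-t/x}\,dx=-\log\{2\sqrt t\,K_1(2\sqrt t)\},
$$
where $K_1$ is the modified Bessel function. This integral also gives Gumbel's limit law for the range [11]. For $M\in\{2,3,\dots,\infty\}$, let
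$$
V_M(\rho):=\sup\sum_{j<m}\psi(\rho^2x_jx_{j+1}),
$$
where the supremum runs over all probability vectors $(x_1,\dots,x_m)$ of finite length $m\le M$.

**Theorem 5.** *Under the assumptions of Section 3.2, the following statements hold.*

(i) *If $k\,\bar\Phi(q_k/\sqrt2)\to\rho\in[0,\infty)$, then the maximum of $R_{q_k}(\mathbf k)$ over ladders with at most $M$ clusters converges to $1-e^{-V_M(\rho)}$.*

(ii) *Each $V_M$ is a continuous increasing bijection of $[0,\infty)$. The critical value $q_k^\circ$ of Theorem 1 satisfies*
$$
k\,\bar\Phi(q_k^\circ/\sqrt2)\to V_\infty^{-1}\big(-\log(1-\alpha)\big).
$$

(iii) *For every $\rho>0$, we have $V_2(\rho)<V_3(\rho)<\dots<V_\infty(\rho)$ and*
$$
2\psi(\rho^2/8)\le V_\infty(\rho)\le4\psi(\rho^2/16).
$$

Hence a critical value calibrated on ladders with a bounded number of clusters has limiting size greater than $\alpha$. The Bonferroni value, defined by $\lfloor k^2/4\rfloor\bar\Phi(q)=\alpha$, has limiting size zero. This is because $\bar\Phi(q)$ is of order $q\,\bar\Phi(q/\sqrt2)^2$, so that $\rho=0$.

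Let $\log^*x$ denote the number of times that the logarithm must be applied to $x$ to obtain a value at most 1.

**Theorem 6.** *Assume equal variances and $(k-1)\epsilon<\tau$. For every $\alpha\in(0,1/2)$, there is a constant $C_\alpha$ such that, for all $k\ge3$, the number $m$ of clusters in any least favourable configuration at $q_k^\circ$ satisfies*
$$
|m-2\log^*k|\le C_\alpha .
$$

The proof also describes the shape of these ladders. They have a centre of bounded length and two tails. Along each tail, a cluster containing a proportion $x$ of the groups is followed by one containing at most $e^{-c/x}$, where $c>0$ depends on $\alpha$.

The tails arise because errors between two large clusters tend to occur together. A group is therefore more likely to cause the only error when it is placed in a small cluster next to a much larger one.

In particular, the critical value is already the same as for unrestricted ladders when $\tau/\epsilon\ge2\log^*k+C_\alpha$.

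## 4 Numerical Illustration

Let $\alpha=0.05$. By Theorem 2, the worst-case size of the $1-2\alpha$ rule is about $0.0513$ for Dunnett-type non-inferiority tests and $0.10$ for Dunnett-type equivalence tests. For all pairs of four groups, it is at least $0.0678$.

Table 1 concerns all pairs under the assumptions of Section 3.2, as $k\to\infty$. The $1-2\alpha$ rule corresponds to $\psi(\rho^2)=-\log0.9$ by the limit law for the range. Calibration on two clusters corresponds to $\psi(\rho^2/4)=-\log0.95$. The entries evaluate the bounds in Proposition 1 and Theorem 5 and are rounded outwards.

| Critical value | Limiting size |
|---|---|
| Bonferroni with $\lfloor k^2/4\rfloor$ | $0$ |
| $1-2\alpha$ rule | between $0.039$ and $0.044$ |
| Proposition 1(i) | between $0.048$ and $0.050$ |
| $q_k^\circ$ | $0.050$ |
| Calibration on two clusters | between $0.056$ and $0.065$ |

*Table 1: Sizes of all-pairs equivalence tests for many groups with equal variances.*

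## 5 Discussion

The $1-2\alpha$ rule does not in general control the FWER. Its excess is small for non-inferiority against a control, but the error rate can almost double for equivalence. The bootstrap test of Theorem 1 restores asymptotic control and can be computed from the same resamples. For all pairs, Theorem 3 reduces its calibration to ladders.

Theorem 6 is mainly of structural interest, since $\log^*k$ grows extremely slowly. It shows that no configuration with a fixed number of clusters solves the problem for all $k$. For numerical work with equal variances, Proposition 1(i) is sufficient.

Our results assume a common margin and a single-step test whose limiting critical value does not depend on the RMSTs. Stepwise procedures may be more powerful. We have not determined the number of clusters for unequal variances, and we have not studied the small-sample behaviour of the corrected bootstrap.

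## References

1. M. Munko, M. Ditzhaus, D. Dobler and J. Genuneit. RMST-based multiple contrast tests in general factorial designs. arXiv:2308.08346, 2023.
2. D. J. Schuirmann. A comparison of the two one-sided tests procedure and the power approach for assessing the equivalence of average bioavailability. *J. Pharmacokinet. Biopharm.*, 15:657–680, 1987.
3. R. L. Berger and J. C. Hsu. Bioequivalence trials, intersection-union tests and equivalence confidence sets. *Statist. Sci.*, 11:283–319, 1996.
4. G. Giani and K. Straßburger. Testing and selecting for equivalence with respect to a control. *J. Amer. Statist. Assoc.*, 89:320–329, 1994.
5. E. Bofinger and M. Bofinger. Equivalence with respect to a control: stepwise tests. *J. R. Stat. Soc. B*, 57:721–733, 1995.
6. G. Giani and H. Finner. Some general results on least favorable parameter configurations with special reference to equivalence testing and the range statistic. *J. Statist. Plann. Inference*, 28:33–47, 1991.
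7. C. Lauzon and B. Caffo. Easy multiplicity control in equivalence testing using two one-sided tests. *Amer. Statist.*, 63:147–154, 2009.
8. J. Röhmel. On familywise type I error control for multiplicity in equivalence trials with three or more treatments. *Biom. J.*, 53:914–926, 2011.
9. B. Caffo, C. Lauzon and J. Röhmel. Correction to "Easy multiplicity control in equivalence testing using two one-sided tests". *Amer. Statist.*, 67:115–116, 2013.
10. H. Finner and K. Strassburger. The partitioning principle: a powerful tool in multiple decision theory. *Ann. Statist.*, 30:1194–1213, 2002.
11. E. J. Gumbel. The distribution of the range. *Ann. Math. Statist.*, 18:384–412, 1947.
12. J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 38:1466–1474, 1967.
13. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

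# Supplementary Materials

## A Proofs

We use two classical inequalities. By the *association inequality* [12], two bounded, coordinatewise nondecreasing functions of independent variables have nonnegative covariance. By *Prékopa's theorem* [13], the map $\boldsymbol\nu\mapsto P(\boldsymbol\nu+\mathbf Z\in\mathcal K)$ is log-concave for every convex set $\mathcal K$.

### A.1 Proof of Theorem 1

By (1), a true hypothesis that is not on the boundary is rejected with probability tending to zero. If $(\ell,e)\in\mathcal B(\boldsymbol\mu)$, then $e\mathbf H_\ell\hat{\boldsymbol\mu}>0$ with probability tending to one. On this event, rejection means
$$
-e\,\mathbf H_\ell(\hat{\boldsymbol\mu}-\boldsymbol\mu)/\widehat{\mathrm{se}}_\ell>\hat q_\ell .
$$
Slutsky's lemma gives (i).

A maximum of finitely many jointly Gaussian standard normal variables has a continuous distribution function that is strictly increasing on $(0,\infty)$. Its $(1-\alpha)$-quantile is positive because $\alpha<1/2$. Hence each bootstrap quantile converges to the corresponding quantile of $\max_{\mathcal B}(-eD_\ell)$. The largest of these limits is $q^\circ$, and its size is $\alpha$. ∎

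### A.2 Proof of Theorem 2

Let $q$ be the $(1-2\alpha)$-quantile of $\max_\ell|D_\ell|$. Put $B:=\{\min_\ell D_\ell<-q\}$ and $B':=\{\max_\ell D_\ell>q\}$. Then $P(B)=P(B')$ and $P(B\cup B')=2\alpha$.

(i) The size is at least $P(B)=\alpha+P(B\cap B')/2$. The last probability is positive because $(D_1,\dots,D_L)$ has full support.

(ii) The size equals $P(B)$. As functions of $(-Z_1,Z_2,\dots,Z_k)$, the indicators of $B$ and $B'$ are monotone in opposite directions. Association gives $1-2\alpha\le(1-P(B))^2$, which is the upper bound. As $\sigma_1\to0$, the $D_\ell$ become independent and
$$
P(B)\to1-\Big(\frac{1+(1-2\alpha)^{1/L}}2\Big)^L .
$$
This tends to $1-\sqrt{1-2\alpha}$ as $L\to\infty$.

(iii) Place $\lfloor(k-1)/2\rfloor$ groups at $\mu_1+\epsilon$ and the other non-control groups at $\mu_1-\epsilon$. As $\sigma_1\to\infty$, both $\max_{\mathcal B}(-eD_\ell)$ and $\max_\ell|D_\ell|$ converge to the modulus of a standard normal variable. For unit variances and $k\to\infty$, both equal $(\sqrt{2\log k}+|Z_1|)/\sqrt2+o_P(1)$. In either case, the error probability tends to $2\alpha$.

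(iv) Place groups 1 and 2 at $\tau/2-\epsilon$ and $\tau/2+\epsilon$, and all other groups at $\tau/2$. Let $Z_i=t^i\xi_i$ with independent standard normal $\xi_i$, and let $t\to\infty$. Then $\max_\ell|D_\ell|\to\max_{i\ge2}|\xi_i|$, whereas $\max_{\mathcal B}(-eD_\ell)\to\max_{i\ge3}|\xi_i|$. The claim follows by independence. ∎

### A.3 Proof of Theorem 3

Let $\boldsymbol\mu$ be least favourable, and join two groups if their RMSTs differ by exactly $\epsilon$. This graph has at least one edge.

Suppose that the graph is disconnected. Translate the RMSTs in each component so that all components have the same, sufficiently small, positive minimum. All old boundary pairs remain, with their signs, and at least one new boundary pair joins two different components. Take a vector that is a large constant on the component containing the lower group of this new pair, and zero elsewhere. In a neighbourhood of this vector, the new pair produces an error and no old pair does, since $q>0$. Thus $R_q$ increases strictly, a contradiction. The graph is therefore connected, and $\boldsymbol\mu$ is a ladder.

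Now suppose that the ladder has two clusters $(A,B)$. Reversing a ladder leaves (2) unchanged, so we may assume $|B|\ge2$. Split $B$ into nonempty sets $B_1,B_2$, and define
$$
f_r(\mathbf z):=P\big(Z_{i'}\ge z_i-qs_{ii'}\text{ for all }i\in A,\ i'\in B_r\big),\qquad r=1,2.
$$
Both functions are nonincreasing. The probability of no error is $Ef_1(\mathbf Z_A)f_2(\mathbf Z_A)$ for $(A,B)$, and it is $Ef_1(\mathbf Z_A)f_2(-\mathbf Z_A)$ for $(B_2,A,B_1)$. By association,
$$
Ef_1(\mathbf Z_A)f_2(-\mathbf Z_A)\le Ef_1(\mathbf Z_A)\,Ef_2(\mathbf Z_A)<Ef_1(\mathbf Z_A)f_2(\mathbf Z_A).
$$
To see that the last inequality is strict, condition on one coordinate of $\mathbf Z_A$. The conditional covariance is nonnegative. The two conditional means are nonincreasing and nonconstant, so their covariance is positive. Hence $(B_2,A,B_1)$ has a larger error probability than $(A,B)$. ∎

### A.4 Proof of Theorem 4

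We may assume that, for all distinct groups $a,b,c$,
$$
q(s_{ab}+s_{bc})\le qs_{ac}+\epsilon.\tag{3}
$$
For equal variances, (3) can fail only if no rejection is possible. Otherwise put $\sigma:=\max_i\sigma_i$. Then $s_{ab}\le\sigma+\sigma_a/2$, $s_{bc}\le\sigma+\sigma_c/2$ and $(\sigma_a+\sigma_c)/2\le s_{ac}$. So (3) follows from $\epsilon\ge2q\sigma$.

Let $\mathcal T:=\{(i,i'):\mu_{i'}-\mu_i\ge\epsilon\}$. No false claim is made when $\mathbf Y$ lies in the convex set
$$
\mathcal K:=\{\mathbf y:y_{i'}-y_i\ge\epsilon-qs_{ii'}\text{ for all }(i,i')\in\mathcal T\}.
$$
For $U$ uniform on $(0,1)$, the vector with entries $\epsilon\lfloor\mu_i/\epsilon+U\rfloor$ takes finitely many values and has mean $\boldsymbol\mu$. By log-concavity, one of these values $\boldsymbol\nu$ satisfies
$$
P(\boldsymbol\mu+\mathbf Z\in\mathcal K)\ge P(\boldsymbol\nu+\mathbf Z\in\mathcal K).
$$

Let $A_1,\dots,A_m$ be the level sets of $\boldsymbol\nu$ in increasing order, and suppose that the event in (2) does not occur. For $(i,i')\in\mathcal T$, group $i'$ lies $l\ge1$ clusters above group $i$, so $\nu_{i'}-\nu_i\ge l\epsilon$. Passing through one group in each intermediate cluster and using (3) repeatedly gives
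$$
Z_i-Z_{i'}\le qs_{ii'}+(l-1)\epsilon .
$$
Hence $\boldsymbol\nu+\mathbf Z\in\mathcal K$, which proves the bound.

At a ladder, a pair $(i,i')\in A_j\times A_{j+1}$ is declared equivalent exactly when $qs_{ii'}<Z_i-Z_{i'}<2\epsilon-qs_{ii'}$. Letting $\epsilon\to\infty$ proves the last assertion. ∎

### A.5 Proof of Proposition 1

(i) The upper bound is the union bound. For the lower bound, condition on all clusters except one. The indicator of no error is then the product of a nondecreasing function of this cluster's minimum and a nonincreasing function of its maximum. By association, its expectation does not decrease if the minimum is replaced by an independent copy. Doing this for each cluster in turn gives
$$
1-R_q(\mathbf k)\le\prod_{j<m}\{1-F(k_j,k_{j+1})\}\le e^{-S(\mathbf k)}.
$$

(ii) The event in (2) involves $e_1:=\sum_jk_jk_{j+1}$ standard normal statistics, whose correlations lie in $\{-1/2,0,1/2\}$. Let $e_2$ be the number of pairs of statistics with correlation $1/2$. Such a pair exceeds $q$ jointly with probability $\pi(q)=\exp\{-(2/3+o(1))q^2\}$. By considering the sum of the statistics, every other pair does so with probability at most $e^{-q^2}$, and every triple with probability at most $e^{-3q^2/4}$. The Bonferroni inequalities give
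$$
R_q(\mathbf k)=e_1\bar\Phi(q)-(e_2+o(1))\pi(q).
$$
For large $q$, we must therefore first maximize $e_1$ and then minimize $e_2$.

The number $e_1$ is at most the product of the total sizes of the odd and the even clusters, and it is strictly smaller if $m\ge4$. So the maximizers of $e_1$ are the vectors $(a,b,c)$ with $b\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$, where $a$ or $c$ may vanish. For these,
$$
e_2=b\binom a2+b\binom c2+(a+c)\binom b2=\frac{e_1}{4}\Big(k+b-4+\frac{(a-c)^2}{a+c}\Big).
$$
This is minimal exactly when $b=\lfloor k/2\rfloor$ and $|a-c|\le1$. ∎

### A.6 Proof of Theorem 5

Write $u:=q/\sqrt2$, $N:=1/\bar\Phi(u)$ and $w(r):=\psi(r^2)$. An error is a pair $i\in A_j$, $i'\in A_{j+1}$ with $Z_i-Z_{i'}>2u$. We call the passage from $A_j$ to $A_{j+1}$ a *step*.

The normal hazard rate $\phi(x)/\bar\Phi(x)$ lies between $x$ and $x+1$ for $x\ge0$. Hence, for large $u$ and $|y|\le u/2$,
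$$
\phi(u+y)\bar\Phi(u-y)\asymp uN^{-2}e^{-y^2},\tag{4}
$$
where $\asymp$ means that the ratio is bounded above and below by positive absolute constants.

**Lemma 1.** *The function $\psi$ is increasing and concave, and $\psi(t)\sim t\log(1/t)$ as $t\downarrow0$. The derivative $w'$ is strictly increasing and concave, with values in $(0,2)$.*

*Proof.* The expansion at zero is the standard expansion of $K_1$. Put $g:=e^{-\psi}$. It is decreasing, and it is strictly log-convex by the Cauchy–Schwarz inequality. The substitution $x\mapsto t/x$ shows that $tg''=g$. Thus $\psi''=(\psi')^2-1/t<0$.

It follows that $y(r):=w'(r)=2r\psi'(r^2)$ lies in $(0,2)$, that $(y/r)'<0$, and that $y'=y^2+y/r-4$. Differentiating twice gives
$$
y'''=(2y+1/r)y''+2(y')^2-(2/r)(y/r)'>(2y+1/r)y''.
$$
If $y''(r_0)\ge0$ for some $r_0$, then $y''$ would be positive and increasing beyond $r_0$. This contradicts the boundedness of $y$. So $y$ is strictly concave. Since it is positive on $(0,\infty)$, it is also strictly increasing. ∎

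Set $F(a,0):=0$ and $h(a,b):=F(a,b)-F(a,b-1)$.

**Lemma 2.** *For each $K\ge1$, there is a constant $C$ such that, for large $u$ and $1\le a,b\le KN$,*
$$
h(a,b)\le C\frac a{N^2}\Big(1+\log\frac{K^2N^2}{ab}\Big),\qquad F(a,b)\le C\Big(\frac{ab}{N^2}\Big)^{3/4}.
$$

*Proof.* Conditioning on the maximum of the first cluster gives
$$
h(a,b)=a\int\phi(u+y)\bar\Phi(u-y)\,\Phi(u+y)^{a-1}\Phi(u-y)^{b-1}\,dy.
$$
For $y\le u$, the integrand is at most $e^{-u^2-y^2}$. The integral over $y>u$ is at most $\bar\Phi(2u)$. Since $N^{-2}\asymp u^{-2}e^{-u^2}$, the region $|y|>u/2$ contributes $O(N^{-2})$ to the integral.

For $0\le y\le u/2$, the hazard bound gives $\bar\Phi(u-y)\ge e^{uy/2}/N$. Therefore $\Phi(u-y)^{b-1}\le2\exp(-be^{uy/2}/N)$. By (4), this region contributes at most a constant times
$$
N^{-2}\int_{b/N}^\infty e^{-v}\,\frac{dv}v\le N^{-2}\Big(1+\log\frac{KN}b\Big).
$$
The region $-u/2\le y\le0$ is treated in the same way, with $a$ in place of $b$. This proves the first bound.

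Summing it over the second argument, and using $\sum_{b'\le b}\log(b/b')\le b$, gives
$$
F(a,b)\le C\frac{ab}{N^2}\Big(2+\log\frac{K^2N^2}{ab}\Big).
$$
The second bound follows after enlarging $C$. ∎

**Lemma 3.** *Fix $K\ge1$ and put $r_j:=\sqrt{k_jk_{j+1}}/N$. As $u\to\infty$, uniformly over all ladders with at most $KN$ groups,*
$$
R_q(\mathbf k)=1-\exp\Big\{-\sum_{j<m}w(r_j)\Big\}+o(1).
$$

*Proof.* Note that $\sum_jr_j\le K$. Fix $\delta\in(0,1)$. By Lemmas 1 and 2, the steps with $r_j\le\delta$ contribute at most $C\sum_{r_j\le\delta}r_j^{3/2}\le CK\sqrt\delta$ to the error probability and to the sum.

At most $K/\delta$ steps remain, and their clusters have sizes at least $\delta^2N/K$. Given any sequence of ladders, pass to a subsequence along which the incidence pattern of these steps is fixed and their cluster sizes, divided by $N$, converge.

For a cluster of size $a$ with maximum $Z^+$ and minimum $Z^-$,
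$$
P\big(a\bar\Phi(Z^+)>x,\ a\Phi(Z^-)>x'\big)=\big(1-(x+x')/a\big)^a\to e^{-x-x'}.
$$
The transformed extremes of all these clusters thus converge to independent standard exponential variables $E_j,E_j'$. Moreover, $N\bar\Phi(u+y/u)\to e^{-y}$ locally uniformly. Hence, jointly over the remaining steps,
$$
u\,(Z_j^+-Z_{j+1}^--2u)-\log r_j^2\xrightarrow{d}-\log(E_jE'_{j+1}).
$$
These limits are independent, and $P(E_jE'_{j+1}\ge r^2)=e^{-w(r)}$. This proves the formula for the remaining steps. Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Theorem 5.* Each $V_M$ is a supremum of the convex functions $\rho\mapsto\sum_jw(\rho\sqrt{x_jx_{j+1}})$, and $0<V_M(\rho)\le2\rho$ for $\rho>0$. It is therefore a continuous increasing bijection of $[0,\infty)$.

The sum in Lemma 3 is at most $V_M(k/N)$ when $m\le M$. Conversely, every fixed probability vector can be approximated by cluster proportions. This proves (i). The limit in (ii) follows from (i) because the size is monotone in $q$.

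For (iii), let $M<\infty$ and take a maximizer for $V_M(\rho)$. Deleting its zero entries does not decrease the sum. Multiply the resulting vector by $1-\delta$ and append an entry $\delta$. By concavity of $\psi$, the old terms lose at most $2\delta V_M(\rho)$. The new term is of order $\delta\log(1/\delta)$. Thus $V_{M+1}(\rho)>V_M(\rho)$.

The vector $(1/4,1/2,1/4)$ gives the lower bound on $V_\infty$. For the upper bound, put $r_j:=\rho\sqrt{x_jx_{j+1}}$. Then $\sum_jr_j\le\rho$, and separating odd and even indices gives $\sum_jr_j^2\le\rho^2/4$. The function
$$
\chi(r):=w(r)/r=\int_0^1w'(\theta r)\,d\theta
$$
is increasing and concave, with $\chi(0)=0$. Apply Jensen's inequality with weights $r_j/\rho$, placing the remaining weight at zero. This yields
$$
\sum_jw(r_j)\le\rho\,\chi\Big(\sum_jr_j^2/\rho\Big)\le\rho\,\chi(\rho/4)=4\psi(\rho^2/16).\qquad∎
$$

### A.7 Proof of Theorem 6

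Let $q=q_k^\circ$ and write $R=R_q$. Positive constants depend only on $\alpha$, and it suffices to treat large $k$. By Theorem 5, $k/N\to\rho\in(0,\infty)$, where $V_\infty(\rho)=-\log(1-\alpha)$. In particular, $u\sim\sqrt{2\log k}$. Fix $K\ge1$ with $k\le KN$.

We extend $R$ to finitely supported sequences of nonnegative cluster sizes indexed by $\mathbb Z$, counting errors only between adjacent positions. Adding groups or closing gaps cannot decrease $R$. Hence $R\le\alpha$ for every such sequence with total at most $k$. Let $\mathbf e_j$ be the $j$th unit sequence, and define the gain from adding a group at position $j$ by
$$
G_j(\mathbf k'):=R(\mathbf k'+\mathbf e_j)-R(\mathbf k').
$$

**Lemma 4.** *Let $\delta_0:=(8K)^{-6}$. Suppose that $\mathbf k'$ has total $k-1$, that $|j-j'|=1$, and that $k'_j\le\delta_0k$. Then, with $\log(k/0):=\infty$,*
$$
G_j(\mathbf k')\ge c\,\frac{k'_{j'}}{k^2}\min\Big\{u,\log\frac k{k'_j}\Big\}.
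$$

*Proof.* By reversal, we may assume that $j'=j+1$. We may also assume that $k'_{j+1}\ge1$. Select a group at position $j+1$ and condition on its value being $-u-y$, where $0\le y\le1$. Consider the following requirements on the other $k-2$ old groups:

- they produce no error among themselves;
- those at positions $j+1$ and $j+2$ have values greater than $-u-y$;
- those at position $j$ have values at most $u-y$.

Together, these imply that there is no error among the old groups and that the selected group is the minimum of its cluster. The new group at position $j$ then creates an error if its value exceeds $u-y$. The resulting events are disjoint for different selected groups.

By the hazard bounds, the three requirements hold with probability at least
$$
1-\alpha-k\bar\Phi(u+y)-k'_j\bar\Phi(u-y)\ \ge\ \frac12-Ke^{-uy}-K\frac{k'_j}k e^{2uy}.
$$
This is at least $1/4$ whenever
$$
\log(8K)\le uy\le\min\Big\{u,\ \frac12\log\frac k{8Kk'_j}\Big\}.
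$$
By the choice of $\delta_0$, for large $u$ these values of $y$ form an interval of length at least $\min\{u,\log(k/k'_j)\}/(4u)$. Integrate $\frac14k'_{j+1}\phi(u+y)\bar\Phi(u-y)$ over this interval. The claim follows from (4) and $k/N\to\rho$. ∎

*Proof of Theorem 6.* Let $\mathbf k=(k_1,\dots,k_m)$ be least favourable. Put $x_j:=k_j/k$, with $x_j=0$ outside $\{1,\dots,m\}$. Moving one group cannot increase $R$, so
$$
G_j(\mathbf k-\mathbf e_i)\le G_i(\mathbf k-\mathbf e_i)\qquad(1\le i\le m,\ j\in\mathbb Z).\tag{5}
$$
By Lemma 3,
$$
\sum_jw(r_j)\to V_\infty(\rho)>0.\tag{6}
$$
The sum is at most $K\chi(K\max_jx_j)$. Hence there is a constant $\delta_1\in(0,\delta_0]$ with $\max_jx_j\ge2\delta_1$ for all large $k$.

*Step 1: the lower bound.* Call a group *pivotal* if there is at least one error and every error involves this group. At most two groups can be pivotal. A group in cluster $i$ is pivotal with probability $G_i(\mathbf k-\mathbf e_i)$. Therefore
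$$
\sum_ik_iG_i(\mathbf k-\mathbf e_i)\le2\alpha<1.
$$
Choose $i$ with $G_i(\mathbf k-\mathbf e_i)\le1/k$. Put $\mathbf k':=\mathbf k-\mathbf e_i$ and $x'_j:=k'_j/k$. By (5), $G_j(\mathbf k')\le1/k$ for all $j$.

Lemma 4 now gives a constant $C_1\ge\log(1/\delta_0)$ such that, for adjacent $j,j'$,
$$
x'_{j'}>C_1/u\quad\Longrightarrow\quad x'_j\ge\exp(-C_1/x'_{j'}).\tag{7}
$$
Indeed, the conclusion is immediate if $x'_j>\delta_0$. Otherwise the lemma gives $x'_{j'}\min\{u,\log(1/x'_j)\}\le C_1$, and the premise excludes that the minimum equals $u$.

Put $t_j:=2C_1/x'_j$. Since $2C_1\le e^{C_1}$, (7) shows that $t_{j'}<2u$ implies $t_j\le e^{t_{j'}}$. Start at a position with $x'_j>\delta_1$, where $t_j$ is bounded, and move in either direction. Until $t_j$ reaches $2u$, the next position is occupied and $\log^*t_j$ increases by at most one. There are thus at least $\log^*(2u)-O(1)=\log^*k-O(1)$ occupied positions on each side. Hence $m\ge2\log^*k-O(1)$.

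*Step 2: the length of the tails.* Fix $i\in\{1,\dots,m\}$. The sequence $\mathbf k-\mathbf e_i$ has an entry greater than $\delta_1k$ next to an entry at most $\delta_1k$. Lemma 4 and (5) therefore give $G_i(\mathbf k-\mathbf e_i)\ge c\delta_1/k$.

On the other hand, a pivotal group must be pivotal for one of its two adjacent steps. With $h(0,\cdot):=0$, this means that
$$
G_i(\mathbf k-\mathbf e_i)\le h(k_{i-1},k_i)+h(k_{i+1},k_i).
$$
Put $z_i:=\max\{x_{i-1},x_{i+1}\}$. The function $z\mapsto z\log\{e/(zx_i)\}$ is increasing on $(0,1]$. So Lemma 2 yields a constant $c_1>0$ with
$$
z_i\log\frac e{z_ix_i}\ge2c_1 .
$$
Choose $\delta\in(0,\delta_1]$ so small that, for all $0<z\le\delta$,
$$
z\log(e/z)\le c_1,\qquad e^{-c_1/z}<z,\qquad \tfrac12c_1e^{c_1/(2z)}\ge1.
$$
Then
$$
z_i\le\delta\quad\Longrightarrow\quad x_i\le e^{-c_1/z_i}<z_i.\tag{8}
$$

Let $p$ and $p'$ be the first and last indices with $x_j>\delta$. For $p'+2\le i\le m$, the premise of (8) holds. We claim that $z_i=x_{i-1}>x_i$ for all these $i$. This is true for $i=m$, because $x_{m+1}=0$. If it holds for $i+1$, then $x_{i+1}<x_i<z_i$, so it holds for $i$.

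With $v_i:=c_1/(2x_i)$, (8) and the choice of $\delta$ now give $v_i\ge e^{v_{i-1}}$ for $p'+2\le i\le m$. Since $v_m\le c_1k/2$, we obtain $m-p'\le\log^*k+O(1)$. By reversal, $p\le\log^*k+O(1)$.

*Step 3: the length of the centre.* It remains to show that $p'-p$ is bounded. Fix $\theta\in(0,1)$. By Lemma 1, the ratio $w(\theta r)/\{\theta w(r)\}$ is continuous and less than one on $(0,\rho]$, and it tends to $\theta$ as $r\downarrow0$. Its supremum is thus less than one, so $V_\infty(\theta\rho)<\theta V_\infty(\rho)$. It follows that
$$
V_\infty(\theta\rho)+V_\infty((1-\theta)\rho)<V_\infty(\rho).\tag{9}
$$

Suppose that $p'-p\to\infty$ along a sequence of least favourable ladders. Then some cluster strictly between $p$ and $p'$ has a proportion tending to zero, and its two adjacent steps contribute $o(1)$ to the sum in (6). Along a subsequence, the parts of the ladder on its two sides have proportions tending to $\theta$ and $1-\theta$, where $\delta\le\theta\le1-\delta$. By (6) and the continuity of $V_\infty$,
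$$
V_\infty(\rho)\le V_\infty(\theta\rho)+V_\infty((1-\theta)\rho).
$$
This contradicts (9). Hence $p'-p=O(1)$, and Step 2 gives $m\le2\log^*k+O(1)$. ∎
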